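# Limits of overparametrization for the Hadamard decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hadamard decomposition approximates a matrix by the element-wise product of $p$ low-rank matrices, whose ranks add up to a budget $R$. Wertz, Vandaele and Gillis showed that a budget logarithmic in $n$ represents the $n$-by-$n$ identity matrix. They also observed that their block-coordinate descent (BCD) often misses this solution, and that a larger budget helps. We determine how much larger it must be. Consider at least three factors of rank at least two, or two factors of equal rank at least three. Then the identity has a non-global local minimum whose approximation has no zero row if and only if $R\le n+p-2$. In this range, BCD without extrapolation converges, from an open set of initializations, to a solution that is worse than the truncated SVD with the same budget. For general input matrices, we show that non-global local minima enclosed by a barrier occur for every $p\ge2$ and every common rank $r$ with $2\le r<n$.

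## I. Introduction

Approximating a matrix $X$ by a product $WH$ of inner dimension $r$, in the Frobenius norm, is a non-convex problem. Its non-convexity is harmless: the truncated singular value decomposition (SVD) solves it, and every local minimum is global [2]. Local search therefore meets no spurious (that is, non-global) local minimum, whatever the value of $r$.

*The Hadamard decomposition:* Given $X\in\mathbb R^{n\times n}$ and ranks $r_1,\dots,r_p$ with $p\ge 2$, this model minimizes

$$
f(\theta)=\|X-\tilde X\|_F^2,\qquad \tilde X=(W_1H_1)\circ\dots\circ(W_pH_p). \tag{1}
$$

Here $\circ$ is the element-wise product, and $\theta$ collects the matrices $W_\ell\in\mathbb R^{n\times r_\ell}$ and $H_\ell\in\mathbb R^{r_\ell\times n}$. Ciaperoni et al. [3] treated the case $p=2$ with alternating gradient descent. Wertz et al. [1] introduced a BCD algorithm for any $p$, and manifold-based methods followed in [4], [5].

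The rank of $\tilde X$ can reach $\prod_\ell r_\ell$. Theorem 1 of [1] uses this to decompose the identity $I_n$ with a budget $\sum_\ell r_\ell$ of about $3\log_3n$. In the experiments of [1], however, BCD never recovers such a decomposition of $I_{81}$ with budget 12. With budget 16, it succeeds in 13% of the runs. This raises the question of how much overparametrization removes the spurious local minima.

We are not aware of an earlier answer. The convergence guarantee in [5], for example, concerns stationary points. Freezing all factors but one gives a weighted low-rank problem, which can have spurious local minima [6]. These need not be local minima of (1), where the weights are variables too.

*Contribution and outline:* We (i) find the exact budget at which spurious local minima without zero rows disappear for the identity, (ii) show that below this budget they attract BCD without extrapolation, and (iii) show that no common rank between $2$ and $n-1$ removes spurious local minima for all input matrices. Results (i) and (ii) assume that

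$$
p\ge3\text{ and all }r_\ell\ge2,\qquad\text{or}\qquad p=2\text{ and }r_1=r_2\ge3. \tag{2}
$$

Section II treats the identity, and Section III general matrices. Section IV compares the results with the experiments of [1] and with the SVD, and Section V concludes. The proofs are in the Appendix.

## II. Local minima for the identity matrix

Table I collects the notation.

| Notation | Description |
|---|---|
| $X_\ell=W_\ell H_\ell$ | The $\ell$-th factor |
| $Y_\ell$ | The Hadamard product of all factors except $X_\ell$ |
| $w_{i,\ell},\ h_{j,\ell}\in\mathbb R^{r_\ell}$ | Row $i$ of $W_\ell$ and column $j$ of $H_\ell$ |
| $R=\sum_\ell r_\ell$ | The budget |
| $N=\prod_\ell r_\ell$ | The bound on the rank of $\tilde X$ |
| $D=R-p+1$ | The threshold found in this paper |

*Table I: Notation.*

For $X=I_n$, the minimum of (1) is $\max(n-N,0)$. The lower bound follows from $\operatorname{rank}\tilde X\le N$, and the Kronecker construction of [1] attains it. Under (2), we have $D<N$.

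BCD updates one vector $w_{i,\ell}$ or $h_{j,\ell}$ at a time, through a least squares problem. We call $\theta$ *nondegenerate* if all these problems have invertible normal equations. Equivalently, for all $i,j,\ell$, each of the sets

$$
\{h_{j',\ell}:Y_\ell(i,j')\ne0\}\qquad\text{and}\qquad\{w_{i',\ell}:Y_\ell(i',j)\ne0\}
$$

spans $\mathbb R^{r_\ell}$. At such a point $\tilde X$ has no zero row. Indeed, the condition for $\ell=2$ forces $w_{i,1}\neq0$, and the condition for $\ell=1$ then gives a nonzero entry in row $i$.

### A. Large budgets

**Theorem 1.** *Let $X=I_n$ with $n\le D$. At every local minimum of (1), each nonzero row of $\tilde X$ equals the corresponding row of $I_n$.*

*Proof.* See Appendix A. ∎

Zero rows have to be set aside, because they create local minima as soon as $r_1\ge2$ and $r_2<n$; see the end of Appendix A. At these points some normal equations of BCD are singular. A similar effect of inactive rows occurs in the Tucker format [7].

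### B. Small budgets

The bound in Theorem 1 cannot be raised, even by one.

**Theorem 2.** *Assume (2), and let $X=I_n$ with $n>D$.*

*(a) For every integer $k$ with $D\le k<\min(n,N)$, problem (1) has a spurious local minimum with $f=n-k$ at which $\tilde X$ has no zero row.*

*(b) It has a nondegenerate spurious local minimum with $f=n-D$.*

*Proof.* See Appendices B to D. ∎

**Corollary 1.** *Assume (2), and let $X=I_n$. The following are equivalent:*

1. *Every nondegenerate local minimum is global.*
2. *Every local minimum at which $\tilde X$ has no zero row is global.*
3. *$R\ge n+p-1$.*

Thus the product of the ranks decides whether an exact decomposition exists, whereas their sum decides whether these spurious local minima exist.

To prove Theorem 2, we take an exact decomposition of $I_k$ and replace one index by several identical copies. We design the decomposition so that separating the copies creates at least as much error as it removes.

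Creating local minima by duplicating a unit is an idea of Fukumizu and Amari [8] for neural networks. The number $D$ is known in quantum information as the basic lower bound on the size of an unextendible product basis [9], [10]. Our decompositions borrow two patterns from that field, the dominoes of [11] and circulant orthogonality relations as in [10]. We replace the orthonormal vectors used there by ill-conditioned biorthogonal ones, which is what makes the copies stable.

### C. Convergence of BCD

The subproblems are solved in [1] in three ways: exactly, by gradient steps with the Lipschitz step size, or by gradient steps with the optimal step size. The next result covers all three, with any positive number of inner iterations.

**Theorem 3.** *Assume (2), and let $X=I_n$ with $n>D$. There is a nonempty open set of initializations from which BCD without extrapolation is well defined and converges to a non-optimal point with $f=n-D$. In particular, this happens with positive probability under Gaussian initialization.*

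*Proof.* See Appendix E. ∎

## III. Beyond the identity matrix

For two factors, Corollary 1 places the threshold at $r\approx n/2$. For other input matrices, even $r=n-1$ is not enough.

**Theorem 4.** *Let $p\ge2$ and $r_1=\dots=r_p=r$ with $2\le r<n$. There is $\beta>0$ such that, for every small enough $\tau>0$, some $X\in\mathbb R^{n\times n}$ has the following properties.*

1. *$X$ has an exact decomposition with these ranks.*
2. *Problem (1) has a nondegenerate local minimum $\theta^*$ with $f(\theta^*)=\tau$.*
3. *Every continuous path from $\theta^*$ to a point with $f<\tau$ contains a point with $f\ge\tau+\beta$.*

*Proof.* See Appendix F. ∎

In the terminology of [12], $\theta^*$ lies in a spurious valley. It also attracts BCD without extrapolation, by Lemma 2 below. The condition $r<n$ is optimal. For $r=n$, the subproblems at a nondegenerate point are square invertible systems, so every nondegenerate stationary point is exact.

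## IV. Comparison with experiments and with the SVD

### A. Comparison with the experiments of [1]

Every identity matrix tested in [1, Table IV] has $n>D$. In particular, the overparametrized test with $n=81$, $R=16$ and $p=6$ has $D=11$. Table II shows the budgets that Corollary 1 requires.

| Model | Budget to represent $I_{81}$ | Budget in Corollary 1 |
|---|---|---|
| Two factors of equal rank | 18 | 82 |
| Factors of rank 3 | 12 | 120 |

*Table II: Smallest budgets for $n=81$.*

The reported errors are also consistent with the integer values in Theorem 2(a). Reading them as means and standard deviations, one can recover the sum of the final values of $f$ over the 100 runs. For $n=12$, $18$ and $27$, these sums are $2.00$, $9.00$ and $33.0$. This does not prove that the runs ended at the points constructed here.

### B. Comparison with the SVD

With budget $R$, the truncated SVD of $I_n$ has squared error $\max(n-R,0)$. The limit in Theorem 3 has squared error $n-R+p-1$, which is strictly larger. For example, take $p$ factors of rank 3 and $n=3^p$. An exact decomposition exists, but this limit reduces the squared error only from $3^p$ to $3^p-2p-1$.

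## V. Conclusion

Under (2), removing the spurious local minima without zero rows for $I_n$ takes a budget of at least $n+p-1$, and this budget suffices. The model then has more parameters than the matrix has entries. For general matrices, no common rank between $2$ and $n-1$ is sufficient.

Several questions remain. We do not estimate the probability in Theorem 3, and we do not analyze extrapolation. We also do not know whether the identity has nondegenerate local minima with $f>n-D$ when $n>D$.

## Appendix

We first prove Theorem 1. We then give a criterion for duplication to produce a local minimum, and apply it to three constructions. The last two parts prove Theorems 3 and 4.

### A. Local minima for large budgets

*Proof of Theorem 1.* Consider a local minimum and a nonzero row $x=\tilde X(i,:)$. Stationarity under rescaling of $w_{i,1}$ gives $x_i=\|x\|_2^2>0$. Let $F=\{j\ne i:x_j\ne0\}$. If $F$ is empty, then $x_i=1$ and we are done. Suppose that it is not.

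Partition the indices outside $F\cup\{i\}$ into sets $Z_1,\dots,Z_p$ such that $X_\ell(i,j)=0$ for $j\in Z_\ell$. Let $K=K_1\times\dots\times K_p$, where

$$
K_\ell=\{\delta\in\mathbb R^{r_\ell}:\delta^Th_{j,\ell}=0\text{ for all }j\in Z_\ell\cup\{i\}\}.
$$

Since $n\le D$,

$$
\dim K\ge R-p-(n-1-|F|)\ge|F|.
$$

For $\delta=(\delta_1,\dots,\delta_p)\in K$, replace each $w_{i,\ell}$ by $w_{i,\ell}+t\delta_\ell$. Only the entries $\tilde X(i,j)$ with $j\in F$ can change, and the objective becomes

$$
\text{constant}+\sum_{j\in F}x_j^2\prod_{\ell}(1+tz_{\ell j})^2,\qquad z_{\ell j}=\frac{\delta_\ell^Th_{j,\ell}}{X_\ell(i,j)}. \tag{3}
$$

Put $s_j=\sum_\ell z_{\ell j}$. Stationarity gives $\sum_{j\in F} x_j^2s_j=0$ for every $\delta\in K$. Hence the linear map $\delta\mapsto s$ has rank less than $|F|$, and some $\delta\neq0$ has $s=0$. For this $\delta$, (3) equals

$$
f(\theta)-t^2\sum_{j\in F}x_j^2\sum_\ell z_{\ell j}^2+O(t^3).
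$$

Local minimality forces all $z_{\ell j}$ to vanish.

Choose $\ell$ with $\delta_\ell\ne0$, and move only $w_{i,\ell}$ by $t\delta_\ell$. This changes neither $\tilde X$ nor $Y_\ell$. For small $t$, the new point is therefore also a local minimum, and so it is stationary. However, for $j\in F$, the gradient

$$
\nabla_{h_{j,\ell}}f=2\sum_{i'}(\tilde X-I_n)(i',j)\,Y_\ell(i',j)\,w_{i',\ell}
$$

has changed by $2t\,x_jY_\ell(i,j)\delta_\ell\ne0$. This is a contradiction. ∎

*Local minima with zero rows.* Let $r_1\ge2$ and $r_2<n$. Let $A$ contain the first $r_2$ indices and $Q$ the others. Take $X_2=I_{r_2}\oplus0$, let $X_1$ be zero on $Q\times Q$ and one elsewhere, and let the other factors be all-one matrices. Then $f=n-r_2$. At nearby points,

$$
X_2(Q,Q)=X_2(Q,A)X_2(A,A)^{-1}X_2(A,Q),
$$

while $Y_2$ is close to zero on $Q\times Q$ and close to one elsewhere. Hence $\operatorname{tr}\tilde X(Q,Q)\le\|\tilde X(Q,A)\|_F\|\tilde X(A,Q)\|_F$, which implies $f\ge n-r_2$.

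### B. Duplicating an index

**Lemma 1.** *Let all $r_\ell\ge2$ and $n>k$. Consider a decomposition $X_1\circ\dots\circ X_p=\operatorname{Diag}(\eta)$ of an invertible $k$-by-$k$ diagonal matrix, indexed by $\{0\}\cup A$. Let $Z_1,\dots,Z_p$ be disjoint subsets of $A$, and likewise $Z'_1,\dots,Z'_p$, with $|Z_\ell|=|Z'_\ell|=r_\ell-1$. Suppose that, for every $\ell$,*

- *$X_\ell(0,Z_\ell)=0$ and $X_\ell(Z'_\ell,0)=0$;*
- *$M_\ell=X_\ell(Z'_\ell,Z_\ell)$ is invertible;*
- *the following ratio has a nonzero denominator and is less than $1/\sqrt n$:*

$$
\kappa_\ell=\frac{|Y_\ell(0,0)|\;\|M_\ell^{-1}\|_2\;\max_{i\in Z'_\ell}|\eta_i|}{\min_{j\in Z_\ell}|Y_\ell(0,j)|\;\min_{i\in Z'_\ell}|Y_\ell(i,0)|}.
$$

*Then (1) with $X=I_n$ has a local minimum with $f=n-k$ and no zero row. It is nondegenerate if the given decomposition is.*

*Proof.* Divide row $i$ of $W_1$ by $\eta_i$, for all $i$. This does not increase any $\kappa_\ell$, so we may assume that the product is $I_k$.

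Let $m=n-k+1$. In every $W_\ell$ and $H_\ell$, replace index $0$ by a set $Q$ of $m$ copies. Then divide the rows $Q$ of $W_1$ by $m$. These operations preserve nondegeneracy. At the resulting point $\theta^*$,

$$
\tilde X=\tfrac1m\mathbf 1\mathbf 1^T\oplus I_{k-1},\qquad f(\theta^*)=m-1=n-k.
$$

Now evaluate all matrices at an arbitrary point close to $\theta^*$, and define

$$
\Delta_\ell=X_\ell(Q,Z_\ell)M_\ell^{-1}X_\ell(Z'_\ell,Q),\qquad S_\ell=X_\ell(Q,Q)-\Delta_\ell .
$$

The matrix $S_\ell$ is the Schur complement of a block of order $r_\ell-1$ in a matrix of rank at most $r_\ell$. It thus has rank at most one, and so does $S=S_1\circ\dots\circ S_p$. Telescoping gives

$$
\tilde X(Q,Q)-S=\sum_\ell\Delta_\ell\circ T_\ell ,
$$

where $T_\ell$ is the Hadamard product of $S_1,\dots,S_{\ell-1}$ and $X_{\ell+1}(Q,Q),\dots,X_p(Q,Q)$. At $\theta^*$, all $\Delta_\ell$ vanish and $T_\ell=Y_\ell(Q,Q)$.

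On the blocks $Q\times Z_\ell$ and $Z'_\ell\times Q$, the matrix $X_\ell$ is the element-wise quotient of $\tilde X$ by $Y_\ell$. By continuity and $\kappa_\ell<1/\sqrt n$, we therefore have, near $\theta^*$,

$$
\|\Delta_\ell\circ T_\ell\|_F\le\frac1{\sqrt n}\,\|\tilde X(Q,Z_\ell)\|_F\,\|\tilde X(Z'_\ell,Q)\|_F .
$$

Put $b=\|\tilde X(Q,A)\|_F$ and $c=\|\tilde X(A,Q)\|_F$. Disjointness and the Cauchy–Schwarz inequality yield $\|\tilde X(Q,Q)-S\|_F\le bc/\sqrt n$. Since $S$ has rank at most one, $\|I_m-S\|_F\ge\sqrt{m-1}$. The triangle inequality and $m\le n$ then give

$$
\|I_m-\tilde X(Q,Q)\|_F^2\ge m-1-2bc .
$$

Adding the errors on the two off-diagonal blocks, we obtain

$$
f\ge m-1+(b-c)^2\ge f(\theta^*). \qquad ∎
$$

### C. Construction of local minima with prescribed error

*Proof of Theorem 2(a).* Index the rows and columns by the $N$ tuples $x\in\prod_\ell\{0,\dots,r_\ell-1\}$. Start from the decomposition of $I_N$ given by $w_{x,\ell}=h_{x,\ell}=e_{x_\ell}$, where $e_0,e_1,\dots$ are the unit vectors. The index $0$ is the zero tuple. Let $Z_\ell=Z'_\ell$ contain the tuples whose only nonzero coordinate is the $\ell$-th.

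For $x\in Z_\ell$, define a partner $x^+$ by giving coordinate $\ell+1$ (modulo $p$) a nonzero value $s$. For $p\ge3$, take $s=1$. For $p=2$, take

$$
(1,0)^+=(1,1),\quad(a,0)^+=(a,2),\quad(0,1)^+=(2,1),\quad(0,a)^+=(1,a),
$$

for $a\ge2$. In both cases, the pairs $\{x,x^+\}$ are disjoint.

For each pair, replace its four vectors in factor $\ell+1$ by

$$
w_x=e_0+e_s,\qquad h_x=e_0+(\varepsilon-1)e_s,
$$

$$
w_{x^+}=(1-\varepsilon)e_0+e_s,\qquad h_{x^+}=e_s-e_0 .
$$

The entry $\tilde X(x,y)$ is the inner product of the tensors $\bigotimes_\ell w_{x,\ell}$ and $\bigotimes_\ell h_{y,\ell}$. The tensors of a pair remain in the plane spanned by its two original unit tensors, and their matrix of inner products is $\varepsilon I_2$. So $\tilde X$ is diagonal, with $\varepsilon$ on the paired indices and $1$ elsewhere.

We have $M_\ell=I$. For $x\in Z_\ell$, we also have $X_\ell(0,x)=X_\ell(x,0)=0$ and $Y_\ell(0,0)=Y_\ell(0,x)=Y_\ell(x,0)=1$. Hence $\kappa_\ell=\varepsilon$.

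Keep any $k$ indices that include the $D$ indices in $\{0\}\cup\bigcup_\ell Z_\ell$, and apply Lemma 1 with $0<\varepsilon<1/\sqrt n$. The local minimum is spurious because $n-k>\max(n-N,0)$. ∎

### D. Construction of nondegenerate local minima

*Proof of Theorem 2(b).* By Lemma 1, it suffices to construct nondegenerate decompositions of size $k=D$ that satisfy its first two conditions and have all $\kappa_\ell$ arbitrarily small.

In both constructions below, each off-diagonal position is a zero of exactly one factor. Each row and column of $X_\ell$ has $r_\ell-1$ zeros. Nondegeneracy then follows from this property:

$(\ast)$ For each $i$ and $\ell$, the vectors $h_{j,\ell}$ with $X_\ell(i,j)=0$ are independent. For each $j$ and $\ell$, the vectors $w_{i,\ell}$ with $X_\ell(i,j)=0$ are independent.

Indeed, the first family is orthogonal to $w_{i,\ell}$ while $h_{i,\ell}$ is not. Together they form a basis, and $Y_\ell$ is nonzero at all the corresponding positions. Columns are handled in the same way.

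**Case 1: $p\ge3$.** Use the indices modulo $k$. Split $\{1,\dots,k-1\}$ into intervals $Z_\ell$ of lengths $r_\ell-1$, and put $Z'_\ell=-Z_\ell$. We build each factor separately, dropping the subscript $\ell$ and writing $d=r-1$. Note that $k\ge d+3$. The cross product of $v_1,\dots,v_d\in\mathbb R^r$ is the vector that represents the linear form $\det(v_1,\dots,v_d,\cdot)$.

Choose the vectors $h_j$, $j\neq0$, so that any $r$ of them are independent. Choose $g$ in the hyperplane spanned by $(h_j)_{j\in Z}$, but outside the hyperplanes spanned by any other $d$ of these vectors. Choose $g'$ with $\det((h_j)_{j\in Z},g')=1$, and set $h_0=g+\varepsilon g'$.

At $\varepsilon=0$, the only dependent set of $r$ vectors is the one indexed by $Z\cup\{0\}$, and any $d$ vectors are independent. For small $\varepsilon>0$, any $r$ vectors are independent.

Let $w_i$ be the cross product of $(h_j)_{j\in i+Z}$. For small $\varepsilon>0$, we have $X_\ell(i,j)=0$ if and only if $j-i\in Z_\ell$. So the product is diagonal and invertible, and the first half of $(\ast)$ holds.

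For the second half, fix $j$. The sets $i+Z$ that contain $j$ are the intervals of length $d$ ending at $j+t$, for $0\le t<d$. Let $u_t$ be the corresponding cross products. Then

$$
u_t^Th_{j+s+1}=0\ \ (0\le s<t),\qquad u_t^Th_{j+t+1}\ne0\ \ (t\le d-2),\qquad u_{d-1}\ne0 .
$$

This triangular structure shows that the $u_t$ are independent.

For $j=0$, the argument also applies at $\varepsilon=0$. The determinants that must be nonzero involve both indices $-1$ and $1$, and $Z$ does not contain both.

It remains to estimate $\kappa_\ell$ as $\varepsilon\to0$.

- Each factor has $X_\ell(0,0)=\varepsilon$, so $Y_\ell(0,0)=\varepsilon^{p-1}$.
- The vectors $(w_i)_{i\in Z'}$ are independent and orthogonal to $h_0$, also at $\varepsilon=0$. Their cross product is thus $\mu(\varepsilon)h_0$, with $\mu$ continuous and $\mu(0)\ne0$. The Cauchy–Binet formula gives $\det M_\ell=\pm\mu(\varepsilon)h_0^Tw_0=\pm\mu(\varepsilon)\varepsilon$. Hence $\|M_\ell^{-1}\|_2=O(1/\varepsilon)$.
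- In each factor, the entries $(0,j)$ with $j\notin Z\cup\{0\}$ have nonzero limits. So do the entries $(i,0)$ with $i\notin Z'\cup\{0\}$, because $i+Z\ne Z$. The denominator of $\kappa_\ell$ therefore has a nonzero limit.

Since $\eta$ is bounded, $\kappa_\ell=O(\varepsilon^{p-2})$, which tends to zero.

**Case 2: $p=2$ and $r_1=r_2=d+1$ with $d\ge2$.** Order the $k=2d+1$ indices as $0$, then $Z_1=Z'_1=\{1,\dots,d\}$, then $Z_2=Z'_2=\{1',\dots,d'\}$. Let $P$ be the cyclic shift of order $d$, and let $J=\mathbf 1\mathbf 1^T$. For small $\varepsilon>0$, define $M_1=P+\varepsilon I$, $M_2=\varepsilon J-P^T$ and

$$
X_1=\begin{pmatrix}a&0&\mathbf 1^T\\0&M_1&J-I\\\mathbf 1&\varepsilon J-M_1&I\end{pmatrix},\qquad
X_2=\begin{pmatrix}b&\mathbf 1^T&0\\\mathbf 1&J-P&I\\0&I&M_2\end{pmatrix},
$$

where

$$
\frac1a=1-\frac{\varepsilon(d-1)}{1+\varepsilon},\qquad\frac1b=1+\frac{\varepsilon}{1-\varepsilon d}.
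$$

We have $JM_1^{-1}=J/(1+\varepsilon)$ and $M_2^{-1}=-P-\varepsilon J/(1-\varepsilon d)$. It follows that

$$
I=J/a+(\varepsilon J-M_1)M_1^{-1}(J-I),\qquad J-P=J/b+M_2^{-1}.
$$

These identities say that the Schur complement of the principal block $\{0\}\cup Z_\ell$ in $X_\ell$ is zero. Both factors thus have rank $d+1$.

Their product is $\operatorname{Diag}(ab,\varepsilon,\dots,\varepsilon)$. The denominators of the $\kappa_\ell$ equal one, and $a$, $b$ and $M_\ell^{-1}$ stay bounded. Hence $\kappa_\ell=O(\varepsilon)$.

We check $(\ast)$ on the columns and rows of the factors themselves. For row $0$ and column $0$, it follows from the invertibility of $M_\ell$. The other cases are as follows.

- *Row $i$ of $X_1$.* Its zeros lie in column $i'$ and in $d-1$ columns of $\{0\}\cup Z_1$ other than $i$. The columns $\{0\}\cup Z_1$ form a basis of the column space. The coefficient of column $i$ in column $i'$ is $(M_1^{-1}(J-I))(i,i)$, which tends to $1$.
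- *Column $i$ of $X_1$.* The same argument applies to the rows, with the coefficient $((\varepsilon J-M_1)M_1^{-1})(i,i)$, which tends to $-1$.
- *Row $i'$ of $X_1$.* Its zeros lie in column $i$ and in $d-1$ columns of $Z_2$. The latter are independent, and in each of them the entry in row $0$ is the sum of the entries in rows $Z_2$. Column $i$ violates this relation, since $0\ne\varepsilon(d-1)-1$.
- *Column $i'$ of $X_1$.* The same argument applies to the rows, since $0\ne d-1$.
- *Row $i$ of $X_2$.* It has zeros in $d-1$ columns of $Z_2$, which are independent and vanish in row $0$. Its last zero is in a column of $Z_1$, which does not vanish in row $0$.
- *Row $i'$ of $X_2$.* It has zeros in $d-1$ columns of $Z_1$, which are independent on the rows $Z_2$. Its last zero is in column $0$, which is nonzero but vanishes on these rows.
- *Columns of $X_2$.* Transposing $X_2$ only exchanges $P$ and $P^T$. ∎

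### E. Nondegenerate local minima attract BCD

We follow the capture argument of Absil et al. [13]. It relies on the Łojasiewicz inequality [14]: if $f$ is real analytic near $\theta^*$, then there are $C>0$ and $\alpha\in(0,1)$ such that $|f(\theta)-f(\theta^*)|^\alpha\le C\|\nabla f(\theta)\|$ near $\theta^*$.

**Lemma 2.** *Let $\theta^*$ be a nondegenerate local minimum of (1). From every initialization close enough to $\theta^*$, BCD without extrapolation is well defined and converges to a point with value $f(\theta^*)$.*

*Proof.* Put $\psi=f-f(\theta^*)$. Choose a closed ball $B$ around $\theta^*$ on which $\psi\ge0$, the Łojasiewicz inequality holds, and the Hessians of all subproblems have their eigenvalues in an interval $[\lambda,L]$ with $\lambda>0$.

Consider the update of one vector at a point of $B$, and let $g$ be the gradient with respect to this vector. Each of the three variants decreases $f$ by at least $\|g\|^2/(2L)$. The subproblem is a $\lambda$-strongly convex quadratic, so the update has length at most $2\|g\|/\lambda$. Since $\nabla f(\theta^*)=0$, a full sweep that starts in a small enough ball $B'$ around $\theta^*$ remains in $B$.

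Let $\gamma$ be the sum of the norms $\|g\|$ over such a sweep $\theta\to\theta^+$. The bounds above and the Lipschitz continuity of $\nabla f$ on $B$ give positive constants with

$$
\|\theta^+-\theta\|\le c_1\gamma,\qquad\psi(\theta)-\psi(\theta^+)\ge c_2\gamma^2,\qquad\|\nabla f(\theta)\|\le c_3\gamma .
$$

If $\psi(\theta)=0$, then $\gamma=0$ and $\theta$ is a fixed point. Otherwise, concavity and the Łojasiewicz inequality give

$$
\psi(\theta)^{1-\alpha}-\psi(\theta^+)^{1-\alpha}\ge\frac{(1-\alpha)c_2\gamma^2}{\psi(\theta)^\alpha}\ge c_4\|\theta^+-\theta\|
$$

for a constant $c_4>0$.

Summing over the sweeps, the iterates from $\theta_0$ travel a distance of at most $\psi(\theta_0)^{1-\alpha}/c_4$ up to and including their first exit from $B'$. For $\theta_0$ close to $\theta^*$, they therefore never exit, and they converge. Finally $\gamma\to0$, so $\nabla f\to0$ and $\psi\to0$. ∎

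*Proof of Theorem 3.* Apply Lemma 2 to the point given by Theorem 2(b). ∎

### F. Construction of a spurious valley

Let $q=r+1\ge3$. Let $\mathcal M$ be the set of $q$-by-$q$ matrices with positive diagonal entries, negative off-diagonal entries and a positive null vector. It contains $G_0=(qI-\mathbf 1\mathbf 1^T)/r$. For a matrix $V$ without zero entries, define

$$
\varphi_0(V)=\sum_{i\ne j}\log\frac{|V(i,j)|}{|V(i,i)|}.
$$

This function is additive under Hadamard products.

**Lemma 3.** *We have $\varphi_0\le\varphi_0(G_0)$ on $\mathcal M$. Moreover, $\mathcal M$ is open and closed in the set of singular matrices without zero entries.*

*Proof.* Let $V\in\mathcal M$ have the positive null vector $z$. For each $i$, the $r$ numbers $|V(i,j)|z_j/(V(i,i)z_i)$ with $j\ne i$ add up to one. Their logarithms thus add up to at most $-r\log r$. When we sum over $i$, the terms in $z$ cancel, and $\varphi_0(V)\le-qr\log r=\varphi_0(G_0)$.

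For the second claim, the sign pattern is locally constant. If $V$ is singular with the sign pattern of $G_0$, then $I-\operatorname{Diag}(V(1,1),\dots,V(q,q))^{-1}V$ is nonnegative and irreducible, and has the eigenvalue $1$. By the Perron–Frobenius theorem, $V\in\mathcal M$ exactly when this eigenvalue is the spectral radius.

This condition is closed by continuity. It is also open: the Perron eigenvalue is simple, so a nearby matrix has only one eigenvalue close to $1$, namely its spectral radius. ∎

*Proof of Theorem 4.* Split the $n$ indices into $q$ nonempty classes. Let $G(i,j)=G_0(a,b)$ when $i$ is in class $a$ and $j$ is in class $b$. Then $G$ has rank $r$ and no zero entry. Hence a point $\theta^*$ with $X_\ell=G$ for all $\ell$ is nondegenerate. Denote its product by $X^0$.

Call a submatrix *transversal* if it takes one row and one column from each class, in the order of the classes. Let $\varphi$ be the sum of $\varphi_0$ over all transversal submatrices. The matrix $E=\nabla\varphi(X^0)$ is nonzero and constant on each block. Set $X=X^0+tE$ with $t>0$ small, so that $\tau=f(\theta^*)=t^2\|E\|_F^2$.

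The matrix $X$ has no zero entry, and its rows agree within each class. Replacing the rows of the last class by the row of the first class gives a matrix of rank at most $r$. The element-wise quotient of $X$ by this matrix has at most two distinct rows. Together with $p-2$ all-one matrices, these two matrices decompose $X$ exactly.

Let $\rho=r^{-p}/2$. If $\|\Delta\|_F\le\rho$, then $X^0+\Delta$ has no zero entry, and Taylor's theorem gives a constant $C>0$ such that

$$
\varphi(X^0+\Delta)\ge\varphi(X^0)+\langle E,\Delta\rangle-C\|\Delta\|_F^2 .
$$

Consider a continuous path from $\theta^*$ along which $\Delta=\tilde X-X^0$ satisfies $\|\Delta\|_F\le\rho$. Every transversal submatrix of every factor stays singular and has no zero entry. By Lemma 3, it stays in $\mathcal M$, so

$$
\varphi(\tilde X)=\sum_\ell\varphi(X_\ell)\le p\,\varphi(G)=\varphi(X^0).
$$

Thus $\langle E,\Delta\rangle\le C\|\Delta\|_F^2$. For $t\le1/(4C)$, we obtain

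$$
f=\tau-2t\langle E,\Delta\rangle+\|\Delta\|_F^2\ge\tau+\tfrac12\|\Delta\|_F^2 .
$$

This proves that $\theta^*$ is a local minimum. It also shows that a path to a smaller value must first reach $\|\Delta\|_F=\rho$, where $f\ge\tau+\rho^2/2$. We can take $\beta=\rho^2/2$. ∎
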